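# Asymptotic Duality and Split Rank for Integer Programs over Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

The asymptotic duality theory of linear programs over closed convex sets [5] is carried over to programs with $p$ integrality constraints and arbitrary real data. The dual solutions are finite derivations of split cuts, and exactly 16 duality states occur. If the dual is consistent, any bound on the $\varepsilon$-feasible solutions, $\varepsilon>0$, is derived at depth $N$ up to an error $O(e^{-N/108p^3})$. Applications to pure integer programs are given: the split rank of a rational polyhedron is polynomial in its encoding size, and that of a closed convex subset of $[0,B]^n$ is $O(n^5\log 2nB)$.

## INTRODUCTION

For a nonempty closed convex set $K\subset R^n$ and $A\in R^{m\times n}$, $b\in R^m$, let

$$C_0=\{f(x)+(y,Ax-b):\ f \text{ affine},\ f\ge 0\text{ on }K,\ y\in R^m\}.$$

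Ben-Israel, Charnes and Kortanek [5], following Duffin [11], studied the maximization of $(c,x)$ over $K\cap\{Ax=b\}$. Their dual amounts to minimizing $\gamma$ subject to $\gamma-(c,\cdot)\in C_0$. They related it to sequences that satisfy the constraints in the limit, and found 11 duality states.

We treat the pair

$$\text{(I)}\qquad \sup\,(c,x)\quad\text{s.t.}\quad Ax=b,\quad x\in K,\quad Dx-d\in Z^p,$$

$$\text{(II)}\qquad \inf\gamma\quad\text{s.t.}\quad \gamma-(c,\cdot)\in C_0\cup C_1\cup C_2\cup\cdots,$$

where $C_{N+1}$ is obtained from $C_N$ by one round of split cuts. No boundedness, rationality or constraint qualification is assumed. If (I) is asymptotically consistent or (II) is consistent, the value of (II) equals the asymptotic value of (I) (Theorem 3).

This duality rests on an estimate whose rate depends only on $p$, and polynomially so (Theorems 1 and 2). The estimate has three consequences for the usual split closures (Section 4):

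1. The split rank of a rational polyhedron, with all variables integer, is bounded by a polynomial in its encoding size (Theorem 5).
2. For every closed convex subset of $[0,B]^n$, with all variables integer and $B$ a positive integer, the split rank is at most $440\,n^5\log 4nB$ (Corollary 1).
3. For a compact convex $K$ whose $p$ integer variables range in $[0,B]$, $O(p^5\log 2pB+p^3\log(1/\varepsilon))$ rounds give the mixed-integer hull up to $\varepsilon(K-K)$, $0<\varepsilon<1$, whatever the number of continuous variables (Theorem 4).

These bounds concern the number of rounds, not the number of cuts.

Split cuts were studied by Cook, Kannan and Schrijver [7], and we use them in the form given by Nemhauser and Wolsey [18]. For 0–1 variables, $p$ rounds suffice [1] and may be needed [8]. For pure integer programs, finiteness of the rank follows from the work of Chvátal [6] and Schrijver [22]. But the Chvátal rank can be exponential in the encoding size even in the plane [23, Section 23.3], where split cuts are known to be efficient [4]. For mixed problems the split rank can be infinite [7], and convergence in the limit was proved for polytopes in [20] and for rational polyhedra in [10]. We know of no earlier polynomial bound on the split rank for general integer variables, and of no geometric rate depending only on $p$. Duals of conic mixed-integer programs that range over general subadditive functions are treated, under regularity assumptions, in [14, 17].

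The proof combines two known tools. A self-concordant barrier places an ellipsoid around each point of a lattice-free convex body, and a transference theorem puts a fixed fraction of that ellipsoid inside a split. An exponential of the barrier then bounds the objective, and each round lowers this bound by a fixed factor.

### Notations and Definitions

Throughout, $p\ge1$, $D\in R^{p\times n}$, $d\in R^p$ and $c\in R^n$. The Euclidean norm is $|\cdot|$, $r(K)$ is the recession cone of $K$, and $*$ denotes the dual cone. Logarithms are natural, $\sup\varnothing=-\infty$ and $\inf\varnothing=\infty$. Put

$$z(x)=Dx-d,\qquad e(x)=|Ax-b|+\operatorname{dist}(z(x),Z^p).$$

An *integral function* is one of the form $g(x)=(a,z(x))-k$ with $a\in Z^p$, $k\in Z$. The convex cone $C_{N+1}$ is generated by the affine functions $f$ for which

$$f+\alpha g\in C_N,\qquad f+\beta(1-g)\in C_N \tag{1}$$

for some integral $g$ and some $\alpha,\beta\ge0$. Thus $C_N\subset C_{N+1}$. We write $C=\bigcup C_N$, and $(\mathrm{II}_N)$ for problem (II) with $C_N$ in place of $C$.

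DEFINITIONS. The terms in (i)–(iii) are those of [5].

(i) A problem is CONS if it has a feasible solution, and INC otherwise. The optimal values are $s(I)$, $i(II)$ and $i(II_N)$.

(ii) An *asymptotic solution* of (I) is a sequence $x_k\in K$ with $e(x_k)\to0$. One of (II) is a sequence $\gamma_k-(c_k,\cdot)\in C$ with $c_k\to c$. A problem is AC if it has an asymptotic solution, and SINC otherwise. Taken over all asymptotic solutions,

$$sls(I)=\sup\,\limsup\,(c,x_k),\qquad ili(II)=\inf\,\liminf\gamma_k .$$

With $s_\varepsilon=\sup\{(c,x):x\in K,\ e(x)\le\varepsilon\}$, a diagonal argument gives $sls(I)=\lim_{\varepsilon\downarrow0}s_\varepsilon$.

(iii) A consistent (I) is BD if $s(I)<\infty$, and UBD otherwise. If (I) is AC, it is IAC, ABD or AUBD according as $sls(I)$ is $-\infty$, finite or $\infty$. The same terms apply to (II), with $-i(II)$ and $-ili(II)$ in place of $s(I)$ and $sls(I)$.

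(iv) The *split closures* of a closed convex set $S$ are $S^{(0)}=S$ and

$$S^{(N+1)}=\bigcap_{g\text{ integral}}\operatorname{cl\,conv}\{x\in S^{(N)}:g(x)\le0\text{ or }g(x)\ge1\}.$$

All of them contain $S_I=\operatorname{cl\,conv}\{x\in S:z(x)\in Z^p\}$. The *split rank* of $S$ is the least $N$ with $S^{(N)}=S_I$. The *pure integer* case is $p=n$, $z(x)=x$.

Two known facts are used repeatedly.

(F1) If $\mathcal D$ is a convex cone in a finite-dimensional space and $f$ is positive on $\mathcal D^*\setminus\{0\}$, then $f\in\mathcal D$. Indeed $f\in\operatorname{int}\mathcal D^{**}=\operatorname{int}\mathcal D$.

(F2) Let $\Omega\subset R^p$ be open, convex and without integer points. Then there is a rational subspace $V$ such that $\Omega+V$ has no integer point and the orthogonal projection of $\Omega$ on $V^\perp$ is bounded. This follows from Lovász's theorem that a full-dimensional maximal lattice-free convex set is the sum of a polytope and a rational subspace ([16]; for a proof see [3]).

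## 1. The Associated Cones $C_N$

LEMMA 1. *Let $f\in C_N$. Then*

(a) *$f\ge-Me$ on $K$ for some constant $M$;*

(b) *$f$ differs by a constant from a member of $C_0$;*

(c) *$f\ge0$ on $(K\cap\{Ax=b\})^{(N)}$.*

*Proof.* The statements hold for $N=0$ and are preserved by nonnegative combinations. Assume them for $N$, and let $f$ satisfy (1).

(a) At every point, $g\le|a|e$ or $1-g\le|a|e$. Use the corresponding half of (1).

(b) If $\alpha=\beta=0$, then $f\in C_N$. Otherwise a convex combination of the two functions in (1) is $f+\alpha\beta/(\alpha+\beta)$.

(c) By (1), $f\ge0$ at those points of the $N$th closure where $g\le0$ or $g\ge1$. Q.E.D.

As in [5], identify affine functions on $R^n$ with linear functions of $(x,\xi)\in R^{n+1}$, the constant 1 becoming $\xi$. Put

$$X_N=C_N^*,\qquad K_N=\{x:(x,1)\in X_N\}.$$

By [5, Lemma 1] or [21, Theorem 8.2],

$$X_N\subset\{(\lambda x,\lambda):\lambda>0,\ x\in K\}\cup\big(r(K)\times\{0\}\big). \tag{2}$$

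LEMMA 2. *Let $K$ contain no line, let $g$ be integral, and let $x\in K_{N+1}$ satisfy $0<g(x)<1$. Then $x$ lies on a segment in $K_N$ that has $g=0$ at one end and $g=1$ at the other.*

*Proof.* Consider

$$Y'=X_N\cap\{g\le0\}=(C_N-R_+g)^*,\qquad Y''=X_N\cap\{g\ge\xi\}=(C_N-R_+(1-g))^*.$$

By (2), $X_N$ is pointed, so $Y'+Y''$ is closed and pointed. Suppose that $(x,1)\notin Y'+Y''$. Then some $f$ is positive on $(Y'+Y'')\setminus\{0\}$ and negative at $(x,1)$. By (F1), $f$ satisfies (1), which contradicts $x\in K_{N+1}$.

Hence $(x,1)=(x',\xi')+(x'',\xi'')$ with summands in $Y'$ and $Y''$. There are two cases.

(i) $\xi',\xi''>0$. Then $x$ lies between the points $x'/\xi'$ and $x''/\xi''$ of $K_N$, at which $g\le0$ and $g\ge1$, respectively.

(ii) One of them vanishes, say $\xi'=0$. Then the ray $x''+tx'$, $t\ge0$, lies in $K_N$ and passes through $x$. Since $g(x)<1\le g(x'')$, the function $g$ decreases to $-\infty$ along this ray. The case $\xi''=0$ is symmetric. Q.E.D.

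## 2. The Rate of Convergence

Apart from its constant, the next lemma is Banaszczyk's [2] improvement of a theorem of Håstad [13]. A short Fourier proof is included.

LEMMA 3. *Let $\Lambda$ be a lattice of full rank in a Euclidean space of dimension $q$, and let $\operatorname{dist}(w,\Lambda)\ge1$. Then the dual lattice contains a vector $a\ne0$ with*

$$\operatorname{dist}((a,w),Z)\ge |a|/3q .$$

*Proof.* In orthonormal coordinates let $\theta(x)=\prod_i\cos(\pi\sqrt q\,x_i)$ on the open cube $|x_i|<1/(2\sqrt q)$, and $\theta=0$ elsewhere. Then $\int|\nabla\theta|^2=\pi^2q^2\int\theta^2$. The function

$$u(x)=\Big(\sum_{l\in\Lambda}\theta(x-l)^2\Big)^{1/2}$$

is periodic and Lipschitz, and $|\nabla u|^2\le\sum_l|\nabla\theta(x-l)|^2$ almost everywhere. Integrating over a period, we find that its Fourier coefficients, indexed by the dual lattice, satisfy

$$4\sum_a|a|^2|\hat u(a)|^2\le q^2\sum_a|\hat u(a)|^2 .$$

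Any two points of the cube are less than 1 apart, so $u(x)u(x+w)=0$ for all $x$. Parseval's identity for $u(x+w)-u(x)$ therefore gives

$$4\sum_a|\hat u(a)|^2\sin^2\pi(a,w)=2\sum_a|\hat u(a)|^2 .$$

Hence

$$\sum_a|\hat u(a)|^2\big[\sin^2\pi(a,w)-2|a|^2/q^2\big]\ge0 .$$

The term $a=0$ vanishes and $u$ is not constant, so the bracket is nonnegative for some $a\neq0$. Finally, $|\sin\pi t|\le\pi\operatorname{dist}(t,Z)$ and $\sqrt2/\pi>1/3$. Q.E.D.

Every nonempty bounded open convex set $G$ of dimension $q$ carries a self-concordant barrier with parameter $q$. One may take the universal barrier of Nesterov and Nemirovskii [19], whose parameter was bounded by $q$ by Lee and Yue [15]. This is a smooth function $\Phi$ with positive definite Hessian that tends to $\infty$ at the boundary. With $\|v\|_w^2=\Phi''(w)[v,v]$, it satisfies

$$(\Phi'(w)v)^2\le q\|v\|_w^2, \tag{3}$$

and, by [19, Theorem 2.1.1],

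$$\|v\|_w<1\ \Rightarrow\ w+v\in G\ \text{ and }\ \|\cdot\|_{w+v}\ge(1-\|v\|_w)\|\cdot\|_w . \tag{4}$$

Normalize $\min\Phi=0$, and let $\varphi=\exp(-\Phi/2q)$, so that $\max\varphi=1$.

LEMMA 4. *The function $\varphi^2$ is concave on $G$. If $w\in G$ and $\|v\|_w=1/3q$, then*

$$\tfrac12\big[\varphi(w+v)+\varphi(w-v)\big]\le\Big(1-\frac1{108q^3}\Big)\varphi(w).$$

*Proof.* By (3), the derivatives along any line satisfy

$$(\varphi^2)''=\varphi^2\Big(\frac{\Phi'^2}{q^2}-\frac{\Phi''}{q}\Big)\le0,\qquad \varphi''=\varphi\Big(\frac{\Phi'^2}{4q^2}-\frac{\Phi''}{2q}\Big)\le-\frac{\varphi\,\Phi''}{4q}.$$

Let $r=1/3q$ and $\psi(t)=\varphi(w+tv)$. The function $\psi$ is concave and positive for $|t|<1/r$, so $\psi(t)\ge(1-r|t|)\psi(0)$. By (4), $\Phi''(w+tv)[v,v]\ge r^2(1-r|t|)^2$. Since $r\le1/3$, it follows for $|t|\le1$ that

$$\psi''(t)\le-\frac{r^2}{4q}(1-r|t|)^3\psi(0)\le-\frac{r^2}{4q}(1-|t|)\psi(0).$$

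Therefore

$$\tfrac12[\psi(1)+\psi(-1)]-\psi(0)=\tfrac12\int_{-1}^1(1-|t|)\psi''(t)\,dt\le-\frac{r^2}{12q}\psi(0).\qquad\text{Q.E.D.}$$

THEOREM 1. *Let $h:R^p\to R$ be concave with Lipschitz constant $\rho>0$. Let $h\le H$ everywhere, where $H>0$, and $h\le0$ on $Z^p$. Suppose that for some real $\gamma$ and $\mu\ge0$,*

$$(c,x)-\gamma\le h(z(x))+\mu|Ax-b|\qquad(x\in K). \tag{5}$$

*Let $V$ be any subspace as in* (F2) *for $\Omega=\{h>0\}$, and let $\Delta\ge0$ bound the diameter of the projection of $\Omega$ on $V^\perp$. Then, for every $N\geq 0$,*

$$i(II_N)\le\gamma+\sqrt{H\rho\Delta}\;e^{-N/108p^3}.$$

*Proof.* We do this in three parts.

(i) *Reduction to a hypograph.* Let $\ell\ge h$ be affine. By (5),

$$\max_{|y|\le\mu}\big[\ell(z(x))+\gamma-(c,x)+(y,Ax-b)\big]\ge0\qquad(x\in K).$$

By the minimax theorem [21, Corollary 37.3.2] and compactness of the ball, a single $y$ serves for all $x\in K$. Thus

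$$\ell(z(\cdot))+\gamma-(c,\cdot)\in C_0 . \tag{6}$$

If $\Omega$ is empty, $\ell=0$ proves the theorem. Assume then that $\Omega\ne\varnothing$.

Let $\Pi$ be the orthogonal projection on $W=V^\perp$, and let $q=\dim W$. Then $1\le q\le p$, and $\Lambda=\Pi Z^p$ is a lattice in $W$ with dual lattice $Z^p\cap W$. The function $\bar h(w)=\sup_{v\in V}h(w+v)$ is concave on $W$, has Lipschitz constant $\rho$, and is at most $H$. The set $G=\{\bar h>0\}=\Pi\Omega$ is open, bounded and disjoint from $\Lambda$. Put

$$E=\{(w,t)\in W\times R:t\le\bar h(w)\}.$$

Since $\bar h\le H$ and $G$ is nonempty and bounded, $t<0$ on $r(E)\setminus\{0\}$. In particular $E$ contains no line.

Form the cones $C_N(E)$ and the sets $E_N$ for $E$, with no equations and with the integral functions $(a,w)-k$, $a\in Z^p\cap W$. The substitution

$$w=\Pi z(x),\qquad t=(c,x)-\gamma \tag{7}$$

turns these into integral functions of $x$. A member of $C_0(E)$ is either a nonnegative constant or a positive multiple of $\ell(w)-t$ with $\ell\ge\bar h$. By (6), the substitution maps $C_0(E)$ into $C_0$. By induction it maps $C_N(E)$ into $C_N$.

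(ii) *The estimate on $E_N$.* Take $\varphi$ for the set $G$, and let

$$\lambda_N=\sqrt{H\rho\Delta}\,\big(1-1/108q^3\big)^N .$$

We claim that

$$t\le\lambda_N\varphi(w)\qquad\text{whenever }(w,t)\in E_N,\ w\in G. \tag{8}$$

Let $\varphi(w^*)=1$, and let a ray from $w^*$ through $w$ leave $G$ at $w'$. Concavity of $\varphi^2$ gives $\varphi(w)^2\ge|w-w'|/\Delta$. Also $\bar h(w)\le\rho|w-w'|$, since $\bar h(w')=0$. Hence

$$\bar h(w)\le\min\{H,\rho\Delta\varphi(w)^2\}\le\lambda_0\varphi(w),$$

which is (8) for $N=0$.

Assume (8) for $N$, and let $(w,t)\in E_{N+1}$ with $w\in G$. By (4), the distance from $w$ to $\Lambda$ in the Euclidean norm $\|\cdot\|_w$ is at least 1. Apply Lemma 3 in this norm. It gives an integral function $g$ with $0<g(w)<1$ such that both hyperplanes $g=0$ and $g=1$ are at distance at least $1/3q$ from $w$.

By Lemma 2, $(w,t)$ lies on a segment in $E_N$ joining these hyperplanes. This segment contains two points $(w\pm v,t\pm\tau)$ with $\|v\|_w=1/3q$, and $w\pm v\in G$ by (4). The induction hypothesis and Lemma 4 now give

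$$t\le\tfrac12\lambda_N[\varphi(w+v)+\varphi(w-v)]\le\lambda_{N+1}\varphi(w).$$

This proves (8).

(iii) *Conclusion.* If $(w,t)\in E_N$ and $w\notin G$, then $t\le\bar h(w)\le0$. So $t\le\lambda_N$ on all of $E_N$. Let $\delta>0$. By (2), and since $t<0$ on $r(E)\setminus\{0\}$, the function $(\lambda_N+\delta)\xi-t$ is positive on $C_N(E)^*\setminus\{0\}$. It belongs to $C_N(E)$ by (F1). Substituting (7) gives $\gamma+\lambda_N+\delta-(c,\cdot)\in C_N$. Q.E.D.

A function $h$ as in Theorem 1 is available whenever the dual is consistent.

THEOREM 2. *Let $\gamma_0$ be feasible for $(\mathrm{II}_0)$, let $\varepsilon>0$, and let $\gamma$ be a real number with $s_\varepsilon\le\gamma<\gamma_0$. Then there is a finite $\Delta$, independent of $N$, such that*

$$i(II_N)\le\gamma+(\gamma_0-\gamma)\sqrt{\Delta/\varepsilon}\;e^{-N/108p^3}\qquad(N\ge0).$$

*If $DK$ is bounded, one may take $\Delta=\operatorname{diam}DK+2\varepsilon$.*

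*Proof.* For some $y$ we have $(c,x)\le\gamma_0+(y,Ax-b)$ on $K$. Put $H=\gamma_0-\gamma$, $\rho=H/\varepsilon$, $\mu=|y|+\rho$, and

$$h(z)=\sup_{x\in K}\big\{(c,x)-\gamma-\mu|Ax-b|-\rho|z(x)-z|\big\}.$$

The expression in braces is at most $H-\rho\eta$, where $\eta=|Ax-b|+|z(x)-z|$. So $h$ is finite and at most $H$. It is concave, has Lipschitz constant $\rho$, and satisfies (5).

Let $z\in Z^p$. If $\eta\le\varepsilon$, the expression is at most $s_\varepsilon-\gamma\le0$. If $\eta>\varepsilon$, it is at most $H-\rho\varepsilon=0$. Thus $h\le0$ on $Z^p$, and Theorem 1 applies.

Finally, $\{h>0\}$ lies within distance $\varepsilon$ of $z(K)$. When $DK$ is bounded, $V=\{0\}$ therefore gives the stated $\Delta$. Q.E.D.

## 3. The Duality States

The next lemma is an asymptotic form of the finiteness property of Morán, Dey and Vielma [17], who also derive it from (F2).

LEMMA 5. *If* (I) *is* AC *and $sls(I)<\infty$, then $(\mathrm{II}_0)$ is* CONS.

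*Proof.* Choose $\varepsilon>0$ with $s_\varepsilon$ finite. We first show that $(c,x)$ is bounded above on $\{x\in K:|Ax-b|<\varepsilon\}$. Suppose instead that $(c,x_k)\to\infty$ along a sequence $x_1,x_2,\dots$ in this set. The set

$$\Omega=\{z:\ |Ax-b|+|z(x)-z|<\varepsilon\text{ for some }x\in K\text{ with }(c,x)>s_\varepsilon\}$$

is open and convex, has no integer point, and contains $z(x_k)$ for large $k$. Take $V$ from (F2), and let $\Pi$ be the projection on $V^\perp$.

Choose $x_0\in K$ and $z_0\in Z^p$ with $|Ax_0-b|+|z(x_0)-z_0|<\varepsilon/2$, and put $v_k=z(x_k)-z_0$. The sequence $\Pi v_k$ is bounded, so there is a $\theta\in(0,1)$ with $\theta(\varepsilon+|\Pi v_k|)<\varepsilon/2$ for all $k$. The points

$$x=(1-\theta)x_0+\theta x_k,\qquad z=z_0+\theta(v_k-\Pi v_k)$$

satisfy $|Ax-b|+|z(x)-z|<\varepsilon$, and $(c,x)>s_\varepsilon$ for large $k$. Then $z\in\Omega$ and $z_0\in\Omega+V$, contrary to (F2).

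It follows that the concave function $\omega(u)=\sup\{(c,x):x\in K,\ |Ax-b-u|<\varepsilon/2\}$ is finite near 0. Let $y$ be a supergradient at 0. Taking $u=Ax-b$ gives $(c,x)\le \omega(0)+(y,Ax-b)$ on $K$. Q.E.D.

THEOREM 3. *For every nonempty closed convex $K$ and all real data:*

(a) *$sls(I)=i(II)$ if* (I) *is* AC *or* (II) *is* CONS.

(b) *$s(I)\le ili(II)$, with equality if $K$ contains no line and* (II) *is* AC.

(c) *The duality states that occur for some $K$ and some data are exactly the 16 numbered in Table A. Those that occur for sets $K$ containing no line are exactly states 1–12.*

TABLE A

| II \ I | CONS, ABD | CONS, BD, AUBD | CONS, UBD | INC, ABD | INC, AUBD | IAC | SINC |
|---|---|---|---|---|---|---|---|
| CONS, ABD | 1 | 0 | 0 | 13 | 0 | 0 | 0 |
| CONS, BD, AUBD | 0 | 0 | 0 | 2 | 0 | 0 | 0 |
| CONS, UBD | 0 | 0 | 0 | 0 | 0 | 3 | 4 |
| INC, ABD | 0 | 5 | 0 | 0 | 14 | 0 | 0 |
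| INC, AUBD | 0 | 0 | 0 | 0 | 11 | 0 | 6 |
| IAC | 0 | 15 | 7 | 0 | 16 | 0 | 0 |
| SINC | 0 | 12 | 8 | 0 | 9 | 0 | 10 |

States 1–11 are numbered as in [5].

*Proof.* (a) Lemma 1(a) gives $sls(I)\le i(II)$. If (II) is CONS, so is $(\mathrm{II}_0)$ by Lemma 1(b), and Theorem 2 gives $i(II)\le s_\varepsilon$ for every $\varepsilon>0$. If (II) is INC and (I) is AC, both values are $\infty$ by Lemma 5.

(b) The inequality follows from Lemma 1(a). By Lemma 1(b), the vectors $c$ for which (II) is CONS form the sum of the barrier cone of $K$ and the range of $A^T$. The polar of this convex cone is $r_0=r(K)\cap\ker A$. Hence

$$\text{(II) is AC}\iff(c,\cdot)\le0\text{ on }r_0. \tag{9}$$

Let (II) be AC and let $K$ contain no line. Choose $c_0$ negative on $r(K)\setminus\{0\}$, so that $M=\sup_K(c_0,x)$ is finite. The vector $c_k=c+c_0/k$ is negative on $r_0\setminus\{0\}$, so the dual with objective $c_k$ is CONS by (F1). The sets $\{x\in K:|Ax-b|\le1,\ (c_k,x)\ge\gamma\}$ are compact, so $sls(I)=s(I)$ for this objective. By (a), the dual value for $c_k$ is at most $s(I)+M/k$, where $s(I)$ refers to $c$. Letting $k\to\infty$ gives $ili(II)\le s(I)$.

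(c) *The zeros.* In the first three rows $sls(I)=i(II)$, and in the second also $s(I)=-\infty$ by (b). This accounts for their zeros.

In the last four rows (II) is INC, so by (a) only columns 2, 3, 5 and 7 remain. Part (b) removes column 3 from row 4, and columns 2 and 3 from row 5. If (I) is SINC, then (a) with $c=0$ shows that $-1\in C$, so $ili(II)=-\infty$ whenever (II) is AC. This removes column 7 from rows 4 and 6.

If $K$ contains no line, the equality in (b) also removes states 13–16.

*States 1–11.* Take $D=0$, $d=0$, so that $C=C_0$. Let

$$K'=\{u,v\ge0,\ uv\ge1\},\qquad K''=\{v\ge u^2\}.$$

The following examples contain no line. In each, the dual state is read off from (a), (b), (9) and the barrier cone of $K$.

- Over $K'$ with the equation $u=0$, the objectives $0,-v,v$ give states 2, 3, 9.
- Over $K''$ with no equation, the objectives $0,u,v$ give states 1, 7, 8.
- Over $K''$ with the equation $0=1$, the objectives $0,u,v$ give states 4, 6, 10.
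- Over $\{u,v\ge0,\ uv\ge w^2\}$ with the equation $u=0$, the objective $w$ gives state 5.
- The product of the examples for states 2 and 7, with the objectives added, gives state 11.

*State 12.* Maximize $x\ge0$, with $x$ and $\sqrt2x$ integers. Then $s(I)=0$, and (II) is SINC by (9).

*States 13, 14, 16.* To the examples for states 1, 5 and 7 add a free variable $\tau$, and require $\tau$ and $\sqrt2\tau-\frac12$ to be integers. Then (I) is INC. The members of $C_0$ do not depend on $\tau$, while every integral function with $a\ne0$ does. For such a function, (1) forces $\alpha=\beta=0$. So $C=C_0$, and the state of (II) is unchanged.

*State 15.* To the example for state 7 add a free variable $\tau$, and require

$$\tau,\quad \sqrt2\tau,\quad u+\sqrt3\tau,\quad \sqrt2u+\sqrt5\tau$$

to be integers. As before $C=C_0$, so (II) is IAC. The constraints force $\tau=u=0$, so $s(I)=0$. Q.E.D.

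*Remark 1.* If $K$ is bounded, (II) is CONS and $sls(I)=s(I)$. Only states 1 and 4 then occur, as in [5].

*Remark 2.* Take $K=R^n$, $c=0$ and no equations. A cut is then possible only if some integral function is a nonintegral constant. So (a) says that (I) is SINC if and only if $D^Ta=0$ and $(a,d)\notin Z$ for some $a\in Z^p$. This is Kronecker's approximation theorem.

## 4. Applications

In this section any equations are absorbed into the convex set. By Lemma 1(c), an upper bound on $i(II_N)$ is then an upper bound on $(c,x)$ over the $N$th split closure.

*Bounded convex sets*

Let $K$ be compact and $z(K)\subset[0,B]^p$, where $B$ is a positive integer. An infeasible integer point may lie arbitrarily close to $z(K)$. The next lemma shows that $2p$ rounds remove this difficulty. It uses iterated Diophantine approximation, a device of Frank and Tardos [12] that Dadush and Tiwari [9] applied to branching proofs.

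LEMMA 6. *Let $z_0\in Z^p$. Let $f$ be affine, with $|f|\le M$ on $K$, $M>0$, and $f>0$ on $\{x\in K:z(x)=z_0\}$. Then*

$$f(x)\ge-LM\,|z(x)-z_0|_\infty\quad\text{on }K^{(2p)},\qquad L=(4pB)^{p(p+1)}.$$

*Proof.* If $z_0$ lies outside the cube, then $|z(x)-z_0|_\infty\ge1$ and there is nothing to prove. Otherwise write $\zeta=z(x)-z_0$, so that $|\zeta|_\infty\le B$ on $K$. The compact convex set $\{(\zeta,f(x)):x\in K\}$ misses the ray $\{0\}\times(-\infty,0]$. Separate them strictly; by compactness, the coefficient of $f$ may be taken positive. We obtain $u\in R^p$ with

$$f+(u,\zeta)>0\quad\text{on }K. \tag{10}$$

Put $Q=(2pB)^p$ and $L_j=(4pQB)^j$, so that $L_p\le L$. We prove the following by induction on $j$, for $K$ and all its compact convex subsets: if (10) holds and $u$ has at most $j$ nonzero coordinates, then $f\ge-L_jM|\zeta|_\infty$ on $K^{(2j)}$.

This is immediate if $j=0$, or if $j\geq1$ and $|u|_\infty\le4QM$. Otherwise Dirichlet's theorem gives an integer $1\le k\le Q$ and $a\in Z^p$ such that

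$$u'=ku/|u|_\infty-a\quad\text{satisfies}\quad|u'|_\infty\le1/2pB .$$

Here $|a|_\infty\le Q$. The vector $u'$ vanishes wherever $u/|u|_\infty$ is $0$ or $\pm1$, so it has at most $j-1$ nonzero coordinates. By (10),

$$(a,\zeta)>-kM/|u|_\infty-\tfrac12>-1\quad\text{on }K,$$

and therefore $(a,\zeta)\ge0$ on $K^{(1)}$.

On the face $F=K^{(1)}\cap\{(a,\zeta)=0\}$, (10) holds with a multiple of $u'$ in place of $u$. A convex combination of points of $K^{(1)}$ lies in $F$ only if all the points used do. Hence $K^{(2j-1)}\cap F=F^{(2j-2)}$, and $f\ge-L_{j-1}M|\zeta|_\infty$ on this set.

Now split $K^{(2j-1)}$ by the integral function $(a,\zeta)$. Every $x\in K^{(2j)}$ has the form $(1-\theta)x'+\theta x''$ with $x'\in F^{(2j-2)}$, $x''\in K$ and $(a,\zeta'')\ge1$, a term of weight zero being omitted. Then

$$\theta\le(a,\zeta)\le pQ|\zeta|_\infty,\qquad(1-\theta)|\zeta'|_\infty\le|\zeta|_\infty+\theta B,$$

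and so

$$f(x)\ge-\big[(1+pQB)L_{j-1}+pQ\big]M|\zeta|_\infty\ge-L_jM|\zeta|_\infty.\qquad\text{Q.E.D.}$$

THEOREM 4. *Let $K$ be compact and convex with $z(K)\subset[0,B]^p$, $B$ a positive integer, and put*

$$\varepsilon_N=(4pB)^{2p^2}e^{-N/108p^3}.$$

*If $K_I\ne\varnothing$, then*

$$K_I\subset K^{(N+2p)}\subset K_I+\varepsilon_N(K-K).$$

*If $K_I=\varnothing$, then $K^{(N+2p)}=\varnothing$ as soon as $\varepsilon_N<1$.*

*Proof.* Let $K_I\ne\varnothing$. Fix $c$, let $\gamma$ be the maximum of $(c,x)$ on $K_I$, and let $T$ be its maximum on $K-K$. It suffices to prove that

$$(c,x)\le\gamma+\varepsilon_NT\quad\text{on }K^{(N+2p)}, \tag{11}$$

and we may assume $T>0$. Apply Lemma 6 to $f=\gamma+\delta-(c,\cdot)$ with $M=T+\delta$, and let $\delta\downarrow0$. This shows that

$$h(z)=\max_{x\in K^{(2p)}}\{(c,x)-\gamma-LT|z(x)-z|\}$$

is nonpositive on $Z^p$. The set $\{h>0\}$ lies within distance 1 of the cube. So Theorem 1 applies to $K^{(2p)}$ with $H=T$, $\rho=LT$, $V=\{0\}$ and $\Delta=4pB$. Since $\sqrt{L\Delta}\le(4pB)^{2p^2}$, we obtain (11).

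If $K_I=\varnothing$ and $K^{(2p)}\neq\varnothing$, the same argument applies with $c=0$, $\gamma=-1$ and $T=1$. Then (11) has no solution once $\varepsilon_N<1$. Q.E.D.

COROLLARY 1. *In the pure integer case, every closed convex set $K\subset[0,B]^n$, $B$ a positive integer, has split rank at most $440\,n^5\log4nB$.*

*Proof.* Let $N=\lceil432n^5\log4nB\rceil$, so that $\varepsilon_N\le(4nB)^{-2n^2}$. Theorem 4 settles the case $K_I=\varnothing$.

Otherwise, by Cramer's rule, $K_I$ is described by inequalities $(c,x)\le\gamma$ with integer data and $|c|_\infty\le(nB)^{n-1}$. For each of them $T\le(nB)^n$, so $(c,x)<\gamma+1$ on $K^{(N+2n)}$. One more round gives $(c,x)\le\gamma$. Finally, $N+2n+1\le440n^5\log4nB$. Q.E.D.

*Rational polyhedra*

Sizes are binary encoding lengths as in [23], and "poly" stands for a polynomial with absolute coefficients. The polyhedron may be unbounded, and the number of its inequalities plays no role.

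THEOREM 5. *Let $P\subset R^n$ be a polyhedron defined by rational inequalities, each of size at most $\sigma$, where $\sigma\ge n$. Let $x_1,\dots,x_p$ be the integer variables.*

(a) *Let $(c,x)\le\gamma$ be a rational inequality of size at most $\sigma$ that holds on $P_I$, and let $(c,x)$ be bounded above on $P$. Then*

$$(c,x)\le\gamma+2^{\operatorname{poly}(\sigma)}e^{-N/108p^3}\quad\text{on }P^{(N)}.$$

(b) *If $p=n$, the split rank of $P$ is at most $\operatorname{poly}(\sigma)$.*

*Proof.* (a) We may assume that $P\ne\varnothing$ and $H=\max_P(c,x)-\gamma>0$. Passing between the inequalities and the generators of a polyhedron changes their individual sizes polynomially [23, Theorem 10.2]. Hence $H$ has polynomial size, and the polyhedron

$$\hat P=\{(z,t):t\le(c,x)-\gamma\text{ for some }x\in P\text{ with }z(x)=z\}$$

is described by finitely many inequalities $t\le\ell_j(z)$ and $0\le\ell'_k(z)$, each of polynomial size. Include $t\le H$ among the former, and scale the latter to have integer coefficients. Let $h$ be the minimum of all the functions $\ell_j$ and $H(\ell'_k+1)$.

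Then (5) holds on $P$, $h\le H$, and $h$ has a Lipschitz constant $\rho\le2^{\operatorname{poly}(\sigma)}$. Let $z\in Z^p$. If some $\ell'_k(z)$ is negative, it is at most $-1$, and $h(z)\le0$. Otherwise $(z,\min_j\ell_j(z))\in\hat P$, and $h(z)\le0$ because $(c,x)\le\gamma$ on $P_I$.

If $\Omega=\{h>0\}$ is empty, Theorem 1 applies with $\Delta=0$. Otherwise $\{h\ge0\}$ is the sum of a polytope with vertices of polynomial size and a cone generated by integer vectors $r_i$. Let $V$ be the span of the $r_i$. An integer point of $\Omega+V$ could be moved into $\Omega$ by adding large integer multiples of the $r_i$, so there is no such point. The projection of $\Omega$ on $V^\perp$ lies in that of the polytope, so we may take $\Delta\le2^{\operatorname{poly}(\sigma)}$. Theorem 1 now gives (a).

(b) If $P_I=\varnothing$, apply (a) to the inequality $0\le-1$. Otherwise $P_I$ has the same recession cone as $P$ and is described by inequalities of polynomial size [23, Section 16.2 and Corollary 17.1a]. Scale them to have integer data. By (a), with $\sigma$ enlarged polynomially, after $\operatorname{poly}(\sigma)$ rounds each of them is violated by less than 1. One further round enforces them all. Q.E.D.

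*Remark 3.* Neither the geometric convergence in Theorem 4 nor the factor $\log B$ in Corollary 1 can be improved in kind. This is shown by the example of [7],

$$S_t=\operatorname{conv}\{(0,0,0),(2,0,0),(0,2,0),(\tfrac12,\tfrac12,t)\},\qquad t>0,$$

whose mixed-integer hull, for $x_1,x_2$ integer, is its base.

A split that removes the apex has $g=\frac12$ there. The values of $g$ at the vertices of the base are congruent modulo 2 and not all equal, so one of them is neither 0 nor 1. The midpoint of the edge from that vertex to the apex therefore survives the split. Combining it, with weight $\frac25$, with a suitable point of the base gives $(\frac12,\frac12,\frac t5)$. Hence $S_t^{(1)}\supset S_{t/5}$, and the error after $N$ rounds is at least $5^{-N}t$.

If $x_3$ is also integer and $t\ge\frac54$, a split involving $x_3$ leaves a point over $(\frac12,\frac12)$ at height at least $t-1\ge t/5$. So the split rank of $S_B\subset[0,B]^3$, $B\ge2$, is at least $\log_5B$. We do not know the best exponents of $p$ and $n$ in the bounds above.
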